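# Lagrange Multipliers Remove the Over-parameterization Slowdown of PINNs near Definite Exact Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented Lagrangian physics-informed neural networks (AL-PINNs) combine gradient descent on the weights with gradient ascent on boundary multipliers. When the network can represent the solution, zero is an exact multiplier, and classical theory gives no reason to prefer the method to a penalty. We prove that the multipliers can nevertheless change the order of convergence.

We work at finite width with all weights trained, near exact solutions that satisfy rank conditions and a second-order condition on the boundary residual. We call these solutions definite. For every penalty parameter and an explicit range of constant step sizes, every nearby orbit with small or zero initial multipliers converges linearly, at a rate depending on the orbit. If the solution is also degenerate, gradient descent with any stable adaptive loss weights, bounded above and below, has residual at least $c/k$ after $k$ steps from most nearby initial points.

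For shallow tanh networks in general position on a box, we characterize definiteness by a sign rule, for linear and nonlinear equations alike. For linear equations and a class of square-activation networks containing the solution, the separation holds from almost every initialization when the step sizes are small.

## 1. Introduction

A physics-informed neural network (PINN) [1] is trained on a weighted sum of a PDE residual and a boundary residual, and much work has gone into adapting the weights [2–4]. Son, Cho and Hwang [5] instead treated the initial and boundary conditions as constraints and ran gradient descent-ascent on the augmented Lagrangian. With the same networks, their AL-PINNs were more accurate than loss balancing, sometimes by over an order of magnitude.

Their work leaves two questions. The first is whether the algorithm itself converges. The analysis in [5] concerns global quasi-minimizers over networks of growing width. It requires a large penalty parameter $\beta$, although the experiments suggest that small $\beta$ also works. The second is why multipliers should help. Their classical purpose is to remove the bias of a penalty. If the network can represent the solution, there is no bias, and $\lambda=0$ is already an exact multiplier.

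We identify a different role for the multipliers. Redundant neurons create directions in which the residual is quadratic and the loss is quartic, so gradient descent is slow. The multiplier is then not unique, and some nonzero multipliers add curvature in exactly these directions without moving the solution. Descent-ascent finds such a multiplier by itself. The simplest model is the constraint $\theta^2=0$, with flow

$$\dot\theta=-2\theta(\theta^2+\lambda),\qquad \dot\lambda=\theta^2 .$$

With $\lambda$ frozen at zero, $\theta^2$ decays like $1/t$. If $\lambda$ is released from zero, it becomes positive and $\theta$ decays exponentially. In several dimensions the added curvature need not be monotone or positive, and the main difficulty is to exclude slow convergence to a multiplier at which it is singular.

Our results are the following.

- Near a definite exact solution (Definition 2.2), every AL-PINN orbit has bounded multipliers and converges linearly. This holds for every $\beta>0$ under the step-size condition (3) (Theorem 3.3).
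- Linear convergence to the solution manifold almost never occurs unless the limiting multiplier supplies the missing curvature (Theorem 3.4).
- At a definite degenerate solution, stable loss balancing with weights bounded above and below is no faster than $1/k$ from most nearby points (Theorem 3.6). The gap survives small changes of the data (Corollary 3.7).
- Section 4 verifies the hypotheses for two families of networks. For the second, with a linear equation and small steps, the separation is global.

We study plain gradient steps on fixed collocation points, whereas the experiments in [5] use Adam. The data must come from a solution that the network represents, or be close to such data. Our linear rates depend on the orbit.

### 1.1. Related works

**Convergence of PINN training.** Makridakis, Pim and Pryer [6] analyze Uzawa iterations with exact minimization in function space. Gradient training has been analyzed in an infinite-width limit [7], and at finite width under positivity of the tangent kernel [8]. At a degenerate solution the residual has a component that the tangent kernel does not see.

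**Augmented Lagrangian methods.** Descent-ascent goes back to [9, 10]. Its standard local theory assumes independent constraint gradients and second-order sufficiency; see [11]. Fernández and Solodov [12] removed the constraint qualification for the method of multipliers, started near a multiplier satisfying second-order sufficiency. At our degenerate solutions, that condition fails for $\lambda=0$, even transversally to the solution manifold. Such critical multipliers are known to attract Newton-type methods and slow them down [13].

**Over-parameterization.** The slowdown of gradient descent was proved for a ReLU neuron in [14] and for matrix sensing in [15]. Our lower bounds concern the same phenomenon under adaptive weights. Davis, Drusvyatskiy and Jiang [16] reach accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ steps by inserting exponentially growing Polyak steps. Their quartic-growth hypothesis is weaker than ours, and their bound is locally uniform. We obtain $O(\log(1/\varepsilon))$ along each orbit, with constant steps. Chizat [17] obtains curvature from a dual certificate by adding a regularizer, which changes the minimizer. The geometry of duplicated neurons in Section 4.1 follows [18, 19].

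## 2. Preliminaries and Methods

### 2.1. Preliminaries

Let $R:\mathbb R^P\to\mathbb R^Q$ be smooth, and let $\Pi$ be an orthogonal projection of $\mathbb R^Q$ with range $\mathcal B$. We regard $R$ as the full residual and $\Pi R=0$ as the constraint. Write $B_z=DR(z)$. A sequence *converges linearly* if its distance to the limit is at most $Cq^k$ for some $q<1$.

**Definition 2.1.** A point $\theta^*$ is a *clean solution* if it lies on a smooth submanifold $Z\subset R^{-1}(0)$ along which $B_z$ has constant rank, and $\ker \Pi B_{\theta^*}=\ker B_{\theta^*}$.

By lower semicontinuity of rank, we may shrink $Z$ so that $\ker\Pi B_z=\ker B_z$ on $Z$. Define the flat directions and the multiplier space by

$$Y_z=\ker B_z\cap(T_zZ)^\perp,\qquad M_z=\mathcal B\cap\ker B_z^\top .$$

**Definition 2.2.** A *certificate* at $z$ is a vector $p\in M_z$ such that

$$\langle p,D^2R(z)[y,y]\rangle>0\quad\text{for all }0\ne y\in Y_z .$$

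A clean solution is *definite* if it has a certificate, and *degenerate* if $Y_{\theta^*}\neq0$.

The algorithm is not given a certificate. Every $\theta$ near $\theta^*$ has a decomposition

$$\theta=z+\xi,\qquad \xi=v+y,\qquad v\perp\ker B_z,\quad y\in Y_z,$$

where $z$ is the nearest point of $Z$. The maps $z,v,y$ are smooth. At a point of $Z$, their derivatives are the orthogonal projections onto $T_zZ$, $(\ker B_z)^\perp$ and $Y_z$.

### 2.2. Augmented Lagrangian methods for PINNs

Consider $Nu=f$ in a bounded domain $\Omega\subset\mathbb R^D$ and $Tu=g$ on $\Gamma\subset\partial\Omega$. Time counts as a coordinate, and initial conditions count as boundary conditions. The values $Nu(x)$ and $Tu(x)$ are smooth, possibly nonlinear, functions of finitely many derivatives of $u$ at $x$. For a smooth network $u_\theta$ and quadrature weights $\omega_r,\omega_b>0$, the loss of [5] is

$$\mathcal L=\omega_r\sum_i(Nu_\theta-f)(x_i^r)^2+\beta\omega_b\sum_j(Tu_\theta-g)(x_j^b)^2+\omega_b\sum_j\lambda_j(Tu_\theta-g)(x_j^b).$$

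The simultaneous updates are

$$\theta\leftarrow\theta-\eta_\theta\nabla_\theta\mathcal L,\qquad \lambda_j\leftarrow\lambda_j+\eta_\lambda(Tu_\theta-g)(x_j^b).$$

Using the coordinate gradient in $\lambda$ only multiplies $\eta_\lambda$ by $\omega_b$.

Let $R$ list the interior residuals times $\sqrt{2\omega_r}$ and the boundary residuals times $\sqrt{2\beta\omega_b}$, and let $\Pi$ select the latter. Put

$$\tau=\eta_\theta,\qquad \rho=\frac{\eta_\lambda}{2\beta},\qquad \alpha=\sqrt{\rho/\tau},\qquad \nu=\sqrt{\omega_b\eta_\theta/\eta_\lambda}\;\lambda\in\mathcal B .$$

With $w=(\theta,\nu)$ and $J=\operatorname{diag}(I,-I)$, the algorithm becomes

$$w_{k+1}=\Phi(w_k):=w_k-\tau J\nabla\mathcal L(w_k),\qquad \mathcal L=\tfrac12|R|^2+\alpha\langle\nu,R\rangle. \tag{1}$$

By *loss balancing* we mean

$$\theta_{k+1}=\theta_k-\tau DR(\theta_k)^\top W_kR(\theta_k), \tag{2}$$

where the symmetric matrices $W_k$ may be chosen by any rule. This includes scalar and pointwise weights. The penalty method is $W_k=I$.

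Let $\Lambda=\|B_{\theta^*}\|^2$ be the largest Hessian eigenvalue of the penalty loss at $\theta^*$. Our step-size condition is

$$\tau\Lambda+\rho=\eta_\theta\Lambda+\frac{\eta_\lambda}{2\beta}<1. \tag{3}$$

For statements about (1), fix $\tau,\rho_0>0$ with $\tau\Lambda+\rho_0<1$, and let $0<\rho\le\rho_0$. A constant or neighborhood is *uniform* if it does not depend on $\rho$. The symbol $\Delta$ denotes the increment over one step.

### 2.3. General statements on convergence

Let $\theta^*$ be clean and $w^*=(\theta^*,0)$. The set

$$\mathcal E=\{(z,\nu):z\in Z,\ \nu\in M_z\}$$

is a smooth manifold on which $\nabla\mathcal L=0$. The indefinite form $[w,w']=\langle Jw,w'\rangle$ is nondegenerate on $T_{w^*}\mathcal E=T_{\theta^*}Z\times M_{\theta^*}$, and hence on nearby tangent spaces. Let $\mathcal N_e$ be the $[\cdot,\cdot]$-orthogonal complement of $T_e\mathcal E$. By the inverse function theorem, each $w$ near $w^*$ has a unique local decomposition

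$$w=\pi(w)+\zeta,\qquad \pi(w)\in\mathcal E,\quad \zeta\in\mathcal N_{\pi(w)} .$$

Writing $d=|\zeta|$, we have $|\xi|\le d\lesssim\operatorname{dist}(w,\mathcal E)\le|\xi|+|\nu|$.

For $e\in\mathcal E$, the map $D\pi(e)$ is the projection onto $T_e\mathcal E$ along $\mathcal N_e$. The Hessian $\nabla^2\mathcal L(e)$ vanishes on $T_e\mathcal E$, so

$$\operatorname{ran}(D\Phi(e)-I)\subset\mathcal N_e. \tag{4}$$

We call $e$ *attracting* if $D\Phi(e)|_{\mathcal N_e}$ has spectral radius less than one.

**Lemma 2.3.** Let $e=(z,\nu)\in\mathcal E$ lie in a small uniform neighborhood of $w^*$. Put $\mathcal K=\ker\nabla^2\mathcal L(e)$ and $\mathcal K'=\{(t,h)\in\mathcal K:h\perp M_z\}$.

1. We have $\mathcal K=\mathcal K'\oplus(0\times M_z)$. Every $(t,h)\in\mathcal K'$ satisfies $B_zt=0$ and $|h|\le C_0|\nu||t|$, with $C_0$ uniform.
2. The whole space is $\mathcal K\oplus\operatorname{ran}(D\Phi(e)-I)$, and $D\Phi(e)$ has no eigenvalue of modulus one on the second summand.
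3. If $e$ is attracting, then $\nu$ is a certificate at $z$.

The next result is the central step. It does not require the limiting multiplier to be a certificate.

**Proposition 2.4.** Let $\theta^*$ be definite. Every orbit of (1) that converges to a point of $\mathcal E$ in a small uniform neighborhood of $w^*$ converges linearly.

## 3. Convergence Analysis

Proofs not given here, including those for Section 2.3, are in Appendix A. We begin with a function adapted to the two scales of the residual,

$$V(\theta)=\tfrac12|v|^2+\tfrac14|y|^2 .$$

**Lemma 3.1.** Near a definite solution,

$$|R|\asymp|v|+|y|^2,\qquad DR\,\nabla V=R+O(|\xi||R|),\qquad \nabla^2V(\theta^*)\preceq I .$$

**Lemma 3.2.** Let $\theta^*$ be definite. Put $G=\nabla_\theta\mathcal L$ and

$$E=V+\tfrac12|\nu|^2+\tau\left(1-\tfrac\rho2\right)\left(\mathcal L-\tfrac\rho2|\Pi R|^2\right).$$

On a uniform neighborhood of $w^*$, with uniform constants, $E\asymp|\xi|^2+|\nu|^2$ and

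$$\Delta E\le-c\,(|R|^2+|G|^2)+C\alpha^2|\nu|^2|\xi|^2. \tag{5}$$

The last term in (5) can exceed the dissipation, which is only quartic in $y$. We use the certificate to control its sum.

**Theorem 3.3.** Let $\theta^*$ be definite, let $\beta>0$, and assume (3). Every orbit of (1) that starts sufficiently near $w^*$ satisfies

$$|w_k-w^*|\le C|w_0-w^*|\quad\text{for all }k,$$

and converges linearly to a point of $\mathcal E$. In particular, the multipliers are bounded and $R(\theta_k)\to0$ linearly.

*Proof.* Constants here may depend on $\rho$. Let $p$ be a certificate at $\theta^*$, let $F=\pi\circ\Phi-\pi$, and let a subscript $\nu$ denote the multiplier component. By (4), both $F$ and $DF$ vanish on $\mathcal E$. Thus, as $w\to w^*$,

$$F(w)=\tfrac12D^2F(w^*)[\zeta,\zeta]+o(d^2). \tag{6}$$

Take $w=(\theta^*+y,0)$ with $y\in Y_{\theta^*}$. Then $\pi(w)=w^*$ and $\Phi(w)-w=O(|y|^2)$. The multiplier component of $D\pi(w^*)$ is the orthogonal projection onto $M_{\theta^*}$, so

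$$\langle p,F_\nu(w)\rangle=\tfrac{\tau\alpha}2\langle p,D^2R(\theta^*)[y,y]\rangle+O(|y|^3).$$

The quadratic form $\langle p,D^2F_\nu(w^*)[\zeta,\zeta]\rangle$ is therefore positive definite on $Y_{\theta^*}\times0$. This subspace is the kernel of $\nabla^2\mathcal L(w^*)$ in $\mathcal N_{w^*}$. Adding a large multiple of $|\nabla^2\mathcal L(w^*)\zeta|^2$ makes the form positive definite on $\mathcal N_{w^*}$.

For general $w$, we have $\nabla\mathcal L(w)=\nabla^2\mathcal L(w^*)\zeta+o(d)$, and $\zeta$ is within $o(d)$ of $\mathcal N_{w^*}$. Hence (6) gives

$$\Delta\langle p,\pi_\nu\rangle\ge c\,d^2-C(|R|^2+|G|^2).$$

Combine this with (5) and $|\xi|\le d$. For a small fixed $\gamma>0$, on a sufficiently small ball around $w^*$,

$$\Delta\big(E-\gamma\langle p,\pi_\nu\rangle\big)\le-c\,d^2 .$$

Suppose $w_0,\dots,w_{n-1}$ lie in this ball, and let $\bar E=\max_{k\le n}E(w_k)$, which is then small. Since $|\pi_\nu|\lesssim\sqrt E$, summation gives $\sum_{k<n}d_k^2\lesssim\sqrt{\bar E}$. Summing (5) now gives $\bar E\le E(w_0)+C\bar E^{3/2}$, so $\bar E\le2E(w_0)$. By (6),

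$$\sum_{k<n}|\pi(w_{k+1})-\pi(w_k)|\lesssim\sum_{k<n}d_k^2\lesssim\sqrt{E(w_0)} .$$

It follows that $|w_n-w^*|\le C|w_0-w^*|$. By induction, an orbit starting close enough never leaves the ball. The same estimate shows that $\pi(w_k)$ converges and $d_k\to0$. Proposition 2.4 completes the proof. ∎

**Remark.** For this local problem, the question of how large $\beta$ must be has a simple answer: $\beta>\eta_\lambda/2$ suffices when $\eta_\theta$ is small. The threshold in [5] contains a further term that depends on the boundary errors of the iterates.

The next theorem identifies what the multiplier learns.

**Theorem 3.4.** Let $\theta^*$ be clean and assume (3). There is a neighborhood of $w^*$ with the following property, apart from a Lebesgue-null set of initial points $w_0$. If an orbit stays in the neighborhood and its weights converge linearly to some $z\in Z$, then $w_k$ converges to an attracting point $(z,\nu)\in\mathcal E$, and $\nu$ is a certificate at $z$.

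Near a definite degenerate solution, the limiting multiplier is therefore nonzero for almost every $(\theta_0,\lambda_0)$.

Under one more assumption, AL-PINNs inherit global convergence from the penalty method.

**Theorem 3.5.** Let $\theta^*$ be definite, let $\operatorname{ran}B_z$ be independent of $z\in Z$, and let $\eta_\theta\Lambda<1$. Suppose that the penalty method started at $\theta_0$, which may be far from $\theta^*$, converges to $\theta^*$. Then, for all sufficiently small $\eta_\lambda>0$, the orbit of (1) from $(\theta_0,0)$ converges linearly to a point of $\mathcal E$.

We now turn to loss balancing.

**Theorem 3.6.** Let $\theta^*$ be definite and degenerate, and fix $\tau>0$ and $K\ge1$. Suppose

$$K^{-1}I\preceq W_k\preceq KI,\qquad \tau\|B_{\theta^*}^\top W_kB_{\theta^*}\|\le2-K^{-1}.$$

If $\theta_0$ is sufficiently near $\theta^*$, with $y_0\neq0$ and $|v_0|\le K|y_0|$, then (2) stays near $\theta^*$ and

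$$|R(\theta_k)|\ge\frac{c}{k+|y_0|^{-2}}\quad\text{for all }k .$$

The neighborhood and $c>0$ do not depend on the choice of the $W_k$.

The second hypothesis is linear stability of the step, with a margin. The admissible initial points fill a fraction of small balls around $\theta^*$ that tends to one as $K\to\infty$.

Changing $f$ and $g$ replaces $R$ by $R-\chi$ for a constant vector $\chi$. The new solution need not be a network.

**Corollary 3.7.** Let $\theta^*$ be definite and degenerate, and train with $R-\chi$, where $|\chi|\le\varepsilon$.

1. Assume (3). For almost every $w_0$ near $w^*$ there are $c,C>0$ such that, for all small $\varepsilon$, AL-PINNs satisfy $|R(\theta_k)-\chi|\le C\varepsilon$ whenever $C\log(1/\varepsilon)\le k\le c/\varepsilon$.
2. In the setting of Theorem 3.6, fix $\theta_0$ and any $C$. There is $c>0$ such that, for all small $\varepsilon$, loss balancing satisfies $|R(\theta_k)-\chi|>C\varepsilon$ for every $k\le c/\varepsilon$.

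## 4. Applications

### 4.1. AL-PINNs with tanh networks

**Setup.** Let $D\ge2$, and suppose the value of $u$ is prescribed on relatively open pieces of three distinct hyperplanes. The initial side and the two lateral sides of a space-time rectangle are an example. Further conditions, such as an initial velocity, are allowed. Consider

$$u_\theta=a_0+\sum_{i=1}^na_i\,\sigma(\ell_i(x)),\qquad \sigma=\tanh,$$

where all $a_i$ and all coefficients of the affine functions $\ell_i$ are trained.

Let $u^*=u_{\theta^*}$ solve the problem. Using the symmetry $(a_i,\ell_i)\mapsto(-a_i,-\ell_i)$, arrange that functions $\ell_i$ which agree up to sign are equal. This divides the neurons into groups $I_1,\dots,I_{n_0}$, with common affine functions $L_1,\dots,L_{n_0}$. We assume:

- On each of the three hyperplanes, the $L_j$ are nonconstant and pairwise distinct up to sign.
- In a group with at least two neurons, every $a_i$ is nonzero.

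Put $\bar a_j=\sum_{i\in I_j}a_i$. The *list* of group $j$ consists of the numbers $a_i$ for $i\in I_j$, together with $-\bar a_j$. Let $Z$ be the affine space obtained by redistributing output weights within groups and, when $\bar a_j=0$, moving $L_j$ freely. Then $u_\theta=u^*$ on $Z$.

**Theorem 4.1.** Take at least $1+n_0(D+2)(D+3)/2$ collocation points on each of the three pieces. For almost every such choice, $\theta^*$ is clean, and:

1. It is degenerate if and only if some list has at least three nonzero entries.
2. It is definite if and only if no list has both two positive and two negative entries.
3. If it is definite, then $\|u_\theta-u^*\|_{L^2(\Omega)}\asymp|R(\theta)|$ near $\theta^*$. Otherwise no nearby point of $Z$ has a certificate.

By Theorems 3.3 and 3.4, the sign rule in part 2 decides whether all nearby AL-PINN orbits stay nearby and converge linearly to $Z$. It allows any splitting of a neuron into copies of the same sign, any splitting into two, and any number of separate idle neurons.

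**Viscous Burgers equation.** The wave $u^*=1-2\tanh(x-t)$ solves $u_t+uu_x=u_{xx}$. Represent it on a rectangle by any $n\ge2$ copies of its neuron with negative output weights. This solution is definite and degenerate. The $L^2$ error of AL-PINNs decays exponentially by Theorem 3.3, while that of loss balancing is at least $c/k$ in the setting of Theorem 3.6.

### 4.2. AL-PINNs with fixed features and square activation

**Setup.** Let $\psi:\overline\Omega\to\mathbb R^r$ be a fixed smooth feature map, for example a sinusoidal one, and let

$$u_U=\sum_{i=1}^n(U_i\cdot\psi)^2=\psi^\top UU^\top\psi,\qquad U\in\mathbb R^{r\times n},\quad n\ge r .$$

Suppose $N$ and $T$ are linear and the solution is $u^*=\psi^\top X^*\psi$, with $X^*$ positive semidefinite and singular. Suppose also that the matrices $\psi\psi^\top$ at the Dirichlet collocation points span the symmetric matrices.

**Theorem 4.2.** Fix $\beta>0$, $K\ge1$ and a bounded set of initial weights. For every sufficiently small $\eta_\theta$ and almost every $U_0$ in this set:

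1. AL-PINNs with $\lambda_0=0$ converge linearly to $u^*$ for every $\eta_\lambda>0$ below a threshold depending on $U_0$ and $\eta_\theta$.
2. Every iteration (2) with $K^{-1}I\preceq W_k\preceq KI$ has $\sum_k\|u_{U_k}-u^*\|_{L^2(\Omega)}=\infty$.

## 5. Conclusions

Multipliers can help even when a penalty has no bias to remove. Near a definite degenerate solution, descent-ascent converges linearly, while bounded stable reweighting of the loss is sublinear from most starting points. The mechanism works at finite width, for nonlinear equations and for every $\beta>0$. We have not bounded the linear rate in terms of the initialization, determined the dynamics at indefinite solutions, or treated solutions far from the network class.

## Appendix A. Proof of Theorems

### A.1. Proof of Lemma 2.3

Write $B=B_z$ and $\delta=|\nu|$. Let $S$ be the symmetric matrix $\langle\nu,D^2R(z)\rangle$, so $\|S\|\lesssim\delta$. All constants in this proof are uniform. We have

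$$\nabla^2\mathcal L(e)(t,h)=\big(B^\top Bt+\alpha St+\alpha B^\top h,\ \alpha\Pi Bt\big).$$

Thus $\mathcal K=\{(t,h):Bt=0,\ B^\top h=-St\}$. Since $B^\top$ is bounded below on $\mathcal B\cap M_z^\perp$, part 1 follows. For small $\delta$ it gives

$$[\kappa,\kappa]\ge\tfrac12|\kappa|^2\qquad(\kappa\in\mathcal K'). \tag{7}$$

Hence $[\cdot,\cdot]$ is nondegenerate on $\mathcal K$. Its orthogonal complement is $\operatorname{ran}(J\nabla^2\mathcal L(e))$, which proves the direct sum in part 2.

Let $\mu\ne1$ be an eigenvalue of $D\Phi(e)$, with complex eigenvector $(t,h)$. Then $h=\tau\alpha\Pi Bt/(\mu-1)$, so we may take $|t|=1$. Pairing the first equation with $t$ yields

$$(\mu-1)^2+\tau a(\mu-1)+\tau\rho b=0,\qquad a=|Bt|^2+\alpha\langle St,t\rangle,\quad b=|\Pi Bt|^2. \tag{8}$$

Since $\tau a<2$, we have $\mu\ne-1$. Suppose $\mu$ is nonreal and $|\mu|=1$. The roots of (8) are $\mu$ and $\bar\mu$, so $a=\rho b$ and $0<|\mu-1|^2=\tau\rho b\le1$. Therefore $|\operatorname{Im}\mu|^2\ge\tau\rho b/2$.

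Split $t=t_0+t_1$, with $t_0\in\ker B$ and $t_1\perp\ker B$. Then $b\asymp|t_1|^2$, and $t_1\ne0$. Pairing the first equation with $t_0$ gives $(\mu-1)|t_0|^2=-\tau\alpha\langle St,t_0\rangle$. Its imaginary part implies

$$|\operatorname{Im}\mu|\,|t_0|\le\sqrt{\tau\rho}\,\|S\|\,|t_1| .$$

Hence $|t_0|\lesssim\delta$, and $|Bt|$ is bounded below. But $a=\rho b$ gives $(1-\rho_0)|Bt|^2\le\alpha\|S\|\lesssim\delta$. This is impossible for small $\delta$, and part 2 follows.

For part 3, suppose $\nu$ is not a certificate. If $S$ has a negative direction in $\ker B$, consider

$$sI+B^\top B+\alpha S+\alpha^2s^{-1}B^\top\Pi B .$$

This symmetric matrix has a negative eigenvalue for small $s>0$ and is positive definite for large $s$. For some $s>0$ it has a kernel vector $t\neq0$. Then $(t,\alpha\Pi Bt/s)$ is an eigenvector of $D\Phi(e)$ with eigenvalue $1+\tau s$, and it lies in $\mathcal N_e$ by (4).

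Otherwise $S$ is positive semidefinite on $\ker B$, and $\langle Sy,y\rangle=0$ for some $0\ne y\in Y_z$. Then $Sy\perp\ker B=\ker\Pi B$, so $Sy=-B^\top h$ for some $h\in\mathcal B$. Thus $(y,h)\in\mathcal K\setminus T_e\mathcal E$, and $D\Phi(e)$ has eigenvalue one on $\mathcal N_e$. In both cases $e$ is not attracting. ∎

### A.2. Proof of Proposition 2.4

Let $w_k\to e=(z,\nu)$, and put

$$\delta=|\nu|,\qquad A=\nabla^2\mathcal L(e),\qquad e_k=\pi(w_k),\qquad r_k=|w_k-e| .$$

Then $d_k+|e_k-e|=O(r_k)$. Constants in $O(\cdot)$ may depend on the orbit and on $\rho$. The constants $c_0,C_0$ depend on neither. We may assume $\Delta w_k\ne0$, and hence $d_k>0$, for all large $k$.

**Step 1: a dichotomy.** This is a standard cone argument of Poincaré–Perron type. The increments satisfy

$$\Delta w_{k+1}=(D\Phi(e)+o(1))\Delta w_k .$$

By Lemma 2.3, split them into a component in $\mathcal K$, a stable component and an unstable component. Choose norms in which the last two contract by a factor $q<1$ and expand by at least $q^{-1}$, and use the maximum of the three norms.

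If the unstable component were maximal at some large index, it would remain maximal and grow, contradicting $\Delta w_k\to0$. So it is never maximal for large $k$. If the $\mathcal K$-component is maximal at some large index, it then remains maximal. Otherwise the stable component is always maximal for large $k$. In that case the increments contract by $q+o(1)$, and convergence is linear.

It remains to exclude the case in which the $\mathcal K$-component is maximal for all large $k$.

**Step 2: reduced equations.** Since $\nabla\mathcal L(e_k)=0$,

$$\Delta w_k=-\tau JA\zeta_k+O(r_kd_k).$$

The first term has no $\mathcal K$-component. In the case under consideration, it follows that

$$\Delta w_k=O(r_kd_k),\qquad A\zeta_k=O(r_kd_k). \tag{9}$$

Let $\mathcal T=T_e\mathcal E\cap\mathcal K'$, so that $T_e\mathcal E=\mathcal T\oplus(0\times M_z)$. Let $\mathcal K_0$ be the $[\cdot,\cdot]$-orthogonal complement of $\mathcal T$ in $\mathcal K'$. Let $\kappa_k=(t_k,h_k)$ be the $[\cdot,\cdot]$-orthogonal projection of $\zeta_k$ onto $\mathcal K_0$. By (9) and $\zeta_k\in\mathcal N_{e_k}$,

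$$\zeta_k=\kappa_k+O(r_kd_k).$$

Projecting in the same way onto $T_e\mathcal E$, write

$$e_k-e=a_k+(0,b_k)+O(r_k^2),\qquad a_k\in\mathcal T,\quad b_k\in M_z .$$

For vectors $(t^i,h^i)\in\mathcal K$ we have $B_zt^i=0$, so the third derivative of $\frac12|R|^2$ vanishes on them. The form $D^3\mathcal L(e)$ therefore takes the value

$$\alpha\langle\nu,D^3R(z)[t^1,t^2,t^3]\rangle+\alpha\sum_{\rm cyclic}\langle h^1,D^2R(z)[t^2,t^3]\rangle. \tag{10}$$

By Lemma 2.3, its norm on $\mathcal K'$ is at most $C_0\alpha\delta$.

By (9), $\Delta e_k=D\pi(e_k)\Delta w_k+O(r_kd_k^2)$. For a unit vector $\phi\in T_{e_k}\mathcal E$ we have $\nabla^2\mathcal L(e_k)\phi=0$, and so

$$[\phi,\Delta w_k]=-\tau\langle\phi,\nabla\mathcal L(w_k)\rangle=-\tfrac\tau2D^3\mathcal L(e_k)[\phi,\zeta_k,\zeta_k]+O(d_k^3).$$

Thus $\Delta e_k=f_k+O(r_kd_k^2)$, where $f_k\in T_e\mathcal E$ is defined by

$$[\phi,f_k]=-\tfrac\tau2D^3\mathcal L(e)[\phi,\kappa_k,\kappa_k]\qquad(\phi\in T_e\mathcal E).$$

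Let $Q_k$ be the orthogonal projection of $D^2R(z)[t_k,t_k]$ onto $M_z$. By (7) and (10),

$$\Delta b_k=\tfrac{\tau\alpha}2Q_k+O(r_kd_k^2),\qquad |\Delta a_k|\le C_0\tau\alpha\delta d_k^2+O(r_kd_k^2). \tag{11}$$

Next, $\Delta\zeta_k=\Delta w_k-\Delta e_k$, and $f_k$ has no $\mathcal K_0$-component. With (9), this gives

$$\Delta[\kappa_k,\kappa_k]=-2\tau\langle\kappa_k,\nabla\mathcal L(w_k)\rangle+O(r_k^2d_k^2).$$

Expand $\nabla\mathcal L(w_k)=\int_0^1\nabla^2\mathcal L(e_k+s\zeta_k)\zeta_k\,ds$ around $e$ and use $A\kappa_k=0$. We obtain

$$\langle\kappa_k,\nabla\mathcal L(w_k)\rangle=\alpha\langle b_k,Q_k\rangle+D^3\mathcal L(e)\big[\kappa_k,\kappa_k,a_k+\tfrac12\kappa_k\big]+O(r_k^2d_k^2).$$

By (11), $\Delta|b_k|^2=\tau\alpha\langle b_k,Q_k\rangle+O(r_k^2d_k^2)$. The leading terms therefore cancel in

$$H_k=[\kappa_k,\kappa_k]+2|b_k|^2,$$

and we are left with

$$|\Delta H_k|\le C_0\tau\alpha\delta\,(|a_k|+d_k)\,d_k^2+O(r_k^2d_k^2). \tag{12}$$

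**Step 3: $H_k$ cannot tend to zero.** Every $t'\in T_zZ$ is the first component of some $(t',h')\in\mathcal T$. Orthogonality and Lemma 2.3 give

$$|\langle t_k,t'\rangle|=|\langle h_k,h'\rangle|\le C_0\delta^2|t_k||t'| .$$

Since $t_k\in\ker B_z$, it is within $C_0\delta^2|t_k|$ of $Y_z$. Let $p_z$ be the projection onto $M_z$ of a fixed certificate at $\theta^*$. By continuity, $\langle p_z,Q_k\rangle\ge c_0d_k^2$ for large $k$, provided $e$ lies in a small uniform neighborhood of $w^*$.

Put $m_k=\tau\alpha\sum_{j\ge k}d_j^2$. Since $a_k,b_k\to0$, summing (11) shows that $m_k$ is finite and, for large $k$,

$$c_0m_k\le|b_k|\le C_0m_k,\qquad |a_k|\le C_0m_k .$$

Hence $r_k=O(d_k+m_k)$, and (7) gives $H_k\ge c_0(d_k+m_k)^2$.

Because $d_k\to0$, there are arbitrarily large $k$ with $d_k=\max_{j\ge k}d_j$. Sum (12) from such an index to infinity. Since $H_j\to0$,

$$c_0(d_k+m_k)^2\le H_k\le\big(C_0\delta+o(1)\big)(d_k+m_k)\,m_k .$$

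If $C_0\delta<c_0$, this contradicts $d_k>0$. ∎

### A.3. Proof of Lemma 3.1

Taylor's formula gives

$$R=B_zv+\tfrac12D^2R(z)[y,y]+O\big(|\xi|(|v|+|y|^2)\big). \tag{13}$$

The certificate and continuity imply $\operatorname{dist}(D^2R(z)[y,y],\operatorname{ran}B_z)\ge c|y|^2$. The leading part of (13) therefore controls $|y|^2$, and then also $|v|$. This proves $|R|\asymp|v|+|y|^2$.

Write $V=\frac14|\xi|^2+\frac14|v|^2$. The gradient of $\frac12|\xi|^2=\frac12\operatorname{dist}(\theta,Z)^2$ is $\xi$, so

$$\nabla V=v+\tfrac12y+O(|\xi||v|).$$

Multiplying by $DR=B_z+D^2R(z)[\xi,\cdot]+O(|\xi|^2)$ reproduces the right side of (13). Finally, the eigenvalues of $\nabla^2V(\theta^*)$ belong to $\{0,\frac12,1\}$. ∎

### A.4. Proof of Lemma 3.2

Here $o(1)$ refers to shrinking the neighborhood, uniformly in $\rho$. We have $|R|^2\le(2\Lambda+o(1))V$ and $\tau\rho\Lambda\le\rho(1-\rho)\le\frac14$. Hence

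$$\tau\alpha|\nu||R|\le\tfrac14|\nu|^2+\tau\rho|R|^2\le\tfrac14|\nu|^2+\big(\tfrac12+o(1)\big)V,$$

which gives $E\asymp|\xi|^2+|\nu|^2$.

The updates are $\Delta\theta=-\tau G$ and $\Delta\nu=\tau\alpha\Pi R$, with $G=DR^\top(R+\alpha\nu)$. By Lemma 3.1, the terms $\tau\alpha\langle\nu,R\rangle$ cancel in

$$\Delta\big(V+\tfrac12|\nu|^2\big)\le-\tau(1-o(1))|R|^2+\tfrac{\tau\rho}2|\Pi R|^2+\tfrac{\tau^2}2(1+o(1))|G|^2+C\alpha|\nu||\xi||R| .$$

Let $\tilde{\mathcal L}=\mathcal L-\frac\rho2|\Pi R|^2$. Updating $\nu$ alone increases $\tilde{\mathcal L}$ by $\rho|\Pi R|^2$. After that update, $\nabla_\theta\tilde{\mathcal L}=G$ exactly, and $\nabla_\theta^2\tilde{\mathcal L}\preceq(\Lambda+o(1))I$. Thus

$$\Delta\tilde{\mathcal L}\le\rho|\Pi R|^2-\tau\big(1-\tfrac{\tau\Lambda}2-o(1)\big)|G|^2 .$$

Adding the two estimates gives

$$\Delta E\le-\tau\Big(\tfrac{(1-\rho)(2-\rho)}2-o(1)\Big)|R|^2-\tau^2\Big(\big(1-\tfrac\rho2\big)\big(1-\tfrac{\tau\Lambda}2\big)-\tfrac12-o(1)\Big)|G|^2+C\alpha|\nu||\xi||R| .$$

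Both brackets are uniformly positive because $\tau\Lambda+\rho_0<1$. Young's inequality yields (5). ∎

### A.5. Proof of Theorem 3.4

If $\theta_k\to z\in Z$ linearly, then $R(\theta_k)\to0$ linearly. Hence $w_k$ converges linearly to a fixed point, which lies in $\mathcal E$. By Lemma 2.3, it suffices to show that non-attracting limits occur only on a null set. We use the Lyapunov–Perron argument.

Fix a rational $q\in(0,1)$ and a non-attracting point $\bar e$, and write $M=D\Phi(\bar e)$. Let $P^s$ and $P^u$ be its spectral projections for $|\mu|<1$ and $|\mu|\ge1$. Then $\operatorname{rank}P^s+\dim\mathcal E$ is less than the dimension of the whole space. Choose $q'\in(q,1)$ above the spectral radius of $MP^s$.

For small $r$, let $\mathcal A$ be the set of $w$ whose orbit has a limit $e\in\mathcal E$ with $|e-\bar e|\le r$ and $|w_k-e|\le rq^k$ for all $k$. For two such orbits, put $X_k=(w_k-e)-(w_k'-e')$. The mean value theorem for $(e,\zeta)\mapsto\Phi(e+\zeta)-\Phi(e)$ gives

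$$X_{k+1}=MX_k+f_k,\qquad |f_k|\le Cr\big(|X_k|+q^k|e-e'|\big).$$

Since $X_k$ decays exponentially,

$$X_k=M^kP^sX_0+\sum_{j<k}M^{k-1-j}P^sf_j-\sum_{j\ge k}M^{k-1-j}P^uf_j .$$

In the norm $\|X\|=\sup_k(q')^{-k}|X_k|$, this implies $\|X\|\le C|P^sX_0|+Cr(\|X\|+|e-e'|)$. For small $r$ we obtain

$$|w-w'|\le C\big(|P^sX_0|+|e-e'|\big).$$

So $\mathcal A$ is a Lipschitz image of a subset of $\mathcal E\times\operatorname{ran}P^s$, and is null.

For each $q$, countably many of these $r$-balls cover the non-attracting points. Every orbit converging linearly to such a point eventually enters one of the resulting null sets. By (8) and $\tau\Lambda<1$, the matrix $D\Phi(w^*)$ is invertible. Preimages of null sets along orbits in a small neighborhood are therefore null. ∎

### A.6. Proof of Theorem 3.5

Choose $\rho_0$ with $\tau\Lambda+\rho_0<1$. We first prove stability on a uniform neighborhood.

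Let $\mathcal W=\operatorname{ran}B_z$, and split $R=R_1+R_2$ along $\mathcal W\oplus\mathcal W^\perp$. Near $\theta^*$, the set $\mathcal S=\{R_1=0\}$ is a manifold containing $Z$. It plays the role of the ravine in [16]. Let $\tilde z(\theta)$ be obtained by nearest-point projection onto $\mathcal S$ and then onto $Z$. Then $|\theta-\tilde z|\lesssim|\xi|$.

The product $D\tilde z\,DR_1^\top$ vanishes on $\mathcal S$, so it is $O(|R|)$. Since $DR_2=0$ on $Z$, the map $DR_2(\theta)$ is $O(|\xi|)$, and its restriction to $T_zZ$ is $O(|\xi|^2)$. Also, $D\tilde z(\theta)$ is within $O(|\xi|)$ of the orthogonal projection onto $T_zZ$. Hence $D\tilde z\,DR_2^\top=O(|\xi|^2)$.

With $h=R+\alpha\nu$, we have $G=DR_1^\top h+DR_2^\top h$. The $\mathcal W$-component of $h$ is therefore $O(|G|+|\xi||h|)$. Using $|\xi|^2\lesssim|R|\lesssim|\xi|$, we get

$$|\Delta\tilde z|\lesssim|R|(|G|+|\xi||h|)+|\xi|^2|h|+|G|^2\lesssim|R|^2+|G|^2+\alpha|\nu||\xi|^2. \tag{14}$$

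A certificate $p$ at $\theta^*$ is orthogonal to $\mathcal W$. Taylor expansion at $z$ gives

$$\Delta\langle p,\nu\rangle=\tau\alpha\langle p,R\rangle\ge\tau\alpha\big(c|\xi|^2-C|R|^2\big). \tag{15}$$

Up to any time before the orbit leaves a small uniform ball, let $\bar E=\max E$ and $\mathcal D=\sum(|R|^2+|G|^2)$. Summing (15) gives $\alpha\sum|\xi|^2\lesssim\sqrt{\bar E}+\mathcal D$. Summing (5) then gives

$$\bar E+\mathcal D\lesssim E(w_0)+\bar E\big(\sqrt{\bar E}+\mathcal D\big).$$

Since $\bar E$ is small, $\bar E+\mathcal D\lesssim E(w_0)$. By (14), $\sum|\Delta\tilde z|\lesssim E(w_0)$. As in Theorem 3.3, we conclude that $|w_k-w^*|\le C|w_0-w^*|$, now uniformly in $\rho$.

These estimates also show that $\theta_k$ converges to some $z\in Z$, that $G_k\to0$, and that $\sum|\xi_k|^2<\infty$. The component of $\nu_k$ in the fixed space $M_z=\mathcal B\cap\mathcal W^\perp$ has increments $O(|\xi_k|^2)$, so it converges. The other component tends to zero because $G_k\to0$. Proposition 2.4 gives linear convergence from a uniform neighborhood of $w^*$.

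Finally, choose a step $k_0$ at which the penalty iterate, with zero multiplier, lies in the interior of this neighborhood. As $\eta_\lambda\to0$, the AL-PINN weights at step $k_0$ tend to that iterate. Moreover $\lambda_{k_0}=O(\eta_\lambda)$, so $\nu_{k_0}=O(\sqrt{\eta_\lambda})$. Thus $w_{k_0}$ lies in the neighborhood for all small $\eta_\lambda$. ∎

### A.7. Proofs of Theorem 3.6 and Corollary 3.7

Let $G=DR^\top W_kR$. The stability hypothesis gives $\tau|G|^2\le(2-K^{-1}+o(1))\langle W_kR,R\rangle$. By Lemma 3.1,

$$\Delta V\le-c|R|^2\le-c'V^2. \tag{16}$$

Also $G=B_z^\top W_kR+O(|\xi||R|)$, and $I-\tau B_z^\top W_kB_z$ is a strict contraction on $(\ker B_z)^\perp$, uniformly in $k$. The formulas for the derivatives of $z,v,y$ give

$$|v_{k+1}|\le(1-c)|v_k|+C|\xi_k|^2,\qquad |\Delta y_k|+|\Delta z_k|\le C|\xi_k||R(\theta_k)|. \tag{17}$$

Put $s_k=\sqrt{V(\theta_k)}$. By (16), $s_k$ decreases and $\sum s_k^3\lesssim s_0$. Multiplying the first inequality in (17) by $s_{k+1}\le s_k$ and summing gives $\sum s_k|v_k|\lesssim s_0$. Hence $\sum|\Delta z_k|\lesssim s_0$, and the orbit stays near $\theta^*$.

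By (17), the conditions $|v|\le K|y|$ and $y\neq0$ are preserved. The ratio $q_k=|v_k|/|y_k|^2$ then satisfies

$$q_{k+1}\le(1-c/2)q_k+C,\qquad |y_{k+1}|^{-2}\le|y_k|^{-2}+C(1+q_k).$$

Since $q_0\le K/|y_0|$, summation gives $|y_k|^{-2}\lesssim k+|y_0|^{-2}$. As $|R|\gtrsim|y|^2$, Theorem 3.6 follows.

For perturbed data, (16) and (17) remain valid while $|\chi|\le\gamma|y_k|^2$, with $\gamma$ small and fixed. By induction, the lower bound persists while $\varepsilon(k+|y_0|^{-2})$ is below a small constant. This proves part 2 of the corollary.

For part 1, Theorems 3.3 and 3.4 show that almost every unperturbed orbit has an attracting limit $e$. In an adapted norm on a ball around $e$, the map $\Phi$ contracts $\zeta$ by a factor $q<1$ and moves $\pi$ by $O(|\zeta|)$. The perturbed map differs from $\Phi$ by $O(\varepsilon)$.

Fix $k_0$ large. For small $\varepsilon$, the perturbed orbit is close to $e$ at step $k_0$. While it stays in the ball,

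$$d_k\lesssim q^{k-k_0}d_{k_0}+\varepsilon,\qquad |\pi(w_k)-\pi(w_{k_0})|\lesssim d_{k_0}+\varepsilon k .$$

It therefore stays there for $k\le c/\varepsilon$. Since $|R|\lesssim d$, part 1 follows. ∎

### A.8. Proof of Theorem 4.1

**Independence on the boundary.** Let $\mathcal F$ consist of the functions

$$c_0+\sum_j\big(c_j\,\sigma(L_j)+P_j\,\sigma'(L_j)+Q_j\,\sigma''(L_j)\big),\qquad \deg P_j\le1,\quad\deg Q_j\le2 .$$

We claim that such a function vanishes on the three pieces only if all its coefficients vanish. We use the poles of $\tanh$, as in [20].

By analyticity, the function vanishes on each of the three hyperplanes. Restrict it to a generic line in one of them, so that the $L_j$ remain nonconstant and distinct up to sign. Continue it meromorphically along the line. Suppose some restricted triple $(c_j,P_j,Q_j)$ is nonzero, and choose such a $j$ with the largest absolute slope.

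For an odd prime $p$, consider the pole at which $L_j=i\pi p/2$. If another neuron $l$ with a nonzero triple shares this pole, comparison of real and imaginary parts gives $L_l=(p'/p)L_j$ for an integer $p'$ with $0<|p'|<p$. For each $l$, this happens for at most one prime. Hence infinitely many poles belong to $j$ alone.

At these poles, $\sigma'',\sigma',\sigma$ have orders three, two and one. It follows in turn that $Q_j$, $P_j$ and $c_j$ vanish on the line, a contradiction. Thus all $c_j$ vanish, and all $P_j,Q_j$ vanish on three distinct hyperplanes. Their degrees are at most two, so they are zero. This proves the claim.

The dimension of $\mathcal F$ is $1+n_0(D+2)(D+3)/2$. On each piece, that many points determine the restriction of a function in $\mathcal F$, outside the zero set of a nontrivial analytic determinant. For almost every choice of points, the collocation values therefore determine all coefficients. This remains true for nearby $L_j$.

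**First derivatives.** For a variation $t=(\dot a_0,(\dot a_i,\dot\ell_i)_i)$ at $z\in Z$ near $\theta^*$,

$$Du[t]=\dot a_0+\sum_j\Big(\sum_{i\in I_j}\dot a_i\Big)\sigma(L_j)+\sum_j\Big(\sum_{i\in I_j}a_i\dot\ell_i\Big)\sigma'(L_j).$$

We have $B_zt=\mathcal R(Du[t])$, where $\mathcal R$ is the linearization of the sampled residual at $u^*$. Both $\ker B_z$ and $\ker\Pi B_z$ are therefore given by

$$\dot a_0=0,\qquad \sum_{i\in I_j}\dot a_i=0,\qquad \sum_{i\in I_j}a_i\dot\ell_i=0\quad\text{for all }j .$$

The last condition is vacuous exactly for a single idle neuron, which remains idle on $Z$. So the rank is constant and $\theta^*$ is clean.

**Second derivatives.** For $t\in\ker B_z$ we have $Du[t]=0$, so $D^2R[t,t]=\mathcal R(D^2u[t,t])$, where

$$D^2u[t,t]=\sum_j\sum_{i\in I_j}\big(2\dot a_i\dot\ell_i\,\sigma'(L_j)+a_i\dot\ell_i^{\,2}\,\sigma''(L_j)\big).$$

The $\sigma'$ terms lie in the range of $Du$; for an idle neuron they vanish. Hence, for $p\in M_z$,

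$$\langle p,D^2R[t,t]\rangle=\sum_j\sum_{i\in I_j}a_iS_j(\dot\ell_i),\qquad S_j(\ell)=\big\langle p,\mathcal R(\ell^2\sigma''(L_j))\big\rangle. \tag{18}$$

By the independence just proved, the quadratic forms $S_j$ can be prescribed arbitrarily by choosing $p\in M_z$.

Idle neurons contribute nothing to $\ker B_z/T_zZ$. For every other group, let

$$\mathcal U_j=\Big\{s\in\mathbb R^{I_j}:\sum_ia_is_i=0\Big\},$$

taken modulo constant vectors when $\bar a_j=0$. Then $Y_z\cong\ker B_z/T_zZ$ is the direct sum of the tensor products of $\mathcal U_j$ with the affine functions. On it, (18) is $\bigoplus_jq_j\otimes S_j$, where $q_j(s)=\sum_ia_is_i^2$.

The constraint defining $\mathcal U_j$ is $q_j$-orthogonality to $\mathbf 1$, and $q_j(\mathbf 1)=\bar a_j$. Passing to $\mathcal U_j$ removes one positive direction if $\bar a_j>0$, one negative direction if $\bar a_j<0$, and one of each if $\bar a_j=0$. Its signature is therefore $(n_j^+-1,\,n_j^--1)$, where $n_j^\pm$ count the positive and negative entries of the list.

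Part 1 follows by counting dimensions. The form (18) can be made positive definite exactly when no $q_j$ is indefinite on $\mathcal U_j$, which is part 2. These signatures are constant on $Z$ near $\theta^*$.

Finally, in the definite case,

$$u_\theta-u^*=Du[v]+\tfrac12D^2u[y,y]+O(|\xi||R|)$$

uniformly on $\overline\Omega$. The leading term lies in the space $\mathcal F$ associated with $z$, on which all norms are equivalent, locally uniformly in $z$. By (13), its image under $\mathcal R$ has size comparable to $|v|+|y|^2$. Its $L^2$ norm has the same size, which proves part 3. ∎

### A.9. Proof of Theorem 4.2

We have $R(U)=\mathcal A(UU^\top-X^*)$, where $\mathcal A$ is linear and $\Pi\mathcal A$ is injective on symmetric matrices. Thus

$$|R|\asymp|UU^\top-X^*|\asymp\|u_U-u^*\|_{L^2(\Omega)} .$$

Let $P_0$ be the projection onto $\ker X^*$. The set $Z=\{UU^\top=X^*\}$ is an orbit of the orthogonal group, and so a compact manifold. On it,

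$$\operatorname{ran}B_U=\mathcal A\{X:P_0XP_0=0\},\qquad Y_U=\{y:P_0y=y,\ yU^\top=0\}.$$

Choose $p\in\mathcal B$ with $\mathcal A^*p=P_0$. Then $B_U^\top p=0$ and $\langle p,D^2R[y,y]\rangle=2|y|^2$ on $Y_U$. Every point of $Z$ therefore satisfies the geometric hypotheses of Theorem 3.5.

Iteration (2) reads

$$U_{k+1}=\big(I-2\tau\mathcal A^*(W_kR(U_k))\big)U_k. \tag{19}$$

Choose $r_1$ so large that the initial set lies in $\{|U|\le r_1\}$, and $\langle WR,\mathcal A(UU^\top)\rangle\ge1$ for $|U|\ge r_1$ and all admissible $W$. On $\{|U|\le r_1+1\}$ we have $\Delta U=O(\tau)$ and

$$\Delta|U|^2=-4\tau\langle W_kR,\mathcal A(UU^\top)\rangle+O(\tau^2).$$

For small $\tau$ this ball is invariant, and all factors in (19) are invertible.

If $\sum|R(U_k)|<\infty$, the product of these factors converges to an invertible matrix. For $U_0$ of rank $r$, the limit $U_\infty$ then has rank $r$. This contradicts $U_\infty U_\infty^\top=X^*$ and proves part 2.

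For part 1, we use two known facts about gradient descent on a smooth function with $L$-Lipschitz gradient and step less than $1/L$:

- A bounded orbit converges to a critical point if the function is real analytic near the closure of the orbit [21].
- The initial points from which it converges to a critical point with a negative Hessian eigenvalue form a null set [22].

Both apply to $\frac12|R|^2$ for small $\tau$, after a cutoff outside a larger ball.

At a critical point $U\notin Z$, the matrix $S=\mathcal A^*R(U)$ satisfies $SU=0$ and $\langle S,X^*\rangle=-|R|^2<0$. Hence $a^\top Sa<0$ for some vector $a$. Moreover $\operatorname{rank}U<r\le n$, so $Ub=0$ for some unit vector $b$. The Hessian in the direction $ab^\top$ equals $2a^\top Sa<0$.

The penalty method therefore converges to a point of $Z$ for almost every $U_0$. Since $Z$ is compact, $\tau\Lambda<1$ holds throughout $Z$ for small $\tau$. Theorem 3.5 proves part 1. ∎
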